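\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Ls}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\Err}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\title{The Logarithm in STORM:\\ Necessary for Fixed Schedules, Removable by Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The original analysis of stochastic recursive momentum (STORM) gives gradient norm $O(\sqrt{\log T}\,T^{-1/3})$, and the logarithm disappears when the stepsize is tuned to the horizon $T$. We determine when this logarithm is necessary. For the original adaptive algorithm we prove a matching lower bound, even for its best iterate. We then characterize what any predetermined schedule of bounded stepsizes and batch sizes can achieve: a nonincreasing rate $r(T)$ is attainable at all horizons if and only if $\sum_T T^{-3}r(T)^{-6}<\infty$. The optimal overhead is therefore $(\log T)^{1/6+o(1)}$. Necessity holds for a class of estimators that includes STORM, SARAH, SPIDER and SVRG, and STORM attains every feasible rate. Finally, we give a one-line feedback rule with which STORM attains $O(T^{-1/3})$ at every horizon, using one sample per step and no restarts. Feedback is thus provably stronger than every predetermined schedule.
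\end{abstract}

\section{Introduction}
We study the nonconvex stochastic problem
\begin{equation}
 \min_{x\in\R^d}F(x),\qquad F(x)=\E_\xi[f(x;\xi)],
\end{equation}
with an unbiased, average-smooth stochastic gradient $g(x,\xi)$ of bounded variance. The goal is a small gradient norm, for which the optimal rate is $T^{-1/3}$ \citep{fang,arjevani}. STORM \citep{storm} sets $d_0=g(x_0,\xi_0)$ and iterates
\begin{align}
 x_{t+1}&=x_t-\eta_td_t,\label{eq:primal}\\
 d_{t+1}&=g(x_{t+1},\xi_{t+1})+(1-a_{t+1})\bigl(d_t-g(x_t,\xi_{t+1})\bigr).\label{eq:estimator}
\end{align}
Its original parameters do not use the horizon. For constants $k_0,w_0,c_0>0$, they are
\begin{equation}
 \eta_t=k_0\Bigl(w_0+\sum_{i\le t}\norm{g(x_i,\xi_i)}^2\Bigr)^{-1/3},
 \qquad a_{t+1}=c_0\eta_t^2.
 \label{eq:original}
\end{equation}

In a footnote, \citet{geometries} observe that the last step of the original proof drops a factor, so that the rate actually proved is $\sqrt{\log T}\,T^{-1/3}$. They then obtain $T^{-1/3}$ with a constant stepsize tuned to $T$. Since this changes the algorithm, it leaves two questions. Does the logarithm belong to the original algorithm, or only to its proof? If it belongs to the algorithm, can a better schedule or a better estimator avoid it without knowing $T$?

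We answer both questions. Table~\ref{tab:results} collects the rates.
\begin{itemize}
\item \underline{For the original stepsizes}, the factor $\sqrt{\log T}$ is necessary. This holds for the best iterate, for every momentum rule, and with smooth Lipschitz sample losses.
\item \underline{For predetermined schedules}, we identify all attainable rates up to constant factors. The best overhead is $(\log T)^{1/6+o(1)}$, and no estimator in a broad class improves on STORM.
\item \underline{With feedback from $\norm{d_t}$}, the recursion \eqref{eq:primal}--\eqref{eq:estimator} attains $T^{-1/3}$ at all horizons, with a uniformly random output.
\end{itemize}

\begin{table}[t]
\caption{Worst-case gradient norm of STORM under average smoothness, with the problem constants fixed.}
\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
Stepsizes & Horizon & Rate & Result\\
\midrule
Constant & Known & $T^{-1/3}$ & \citet{geometries}\\
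Original rule \eqref{eq:original} & Unknown & $(\log T)^{1/2}\,T^{-1/3}$ & Theorem~\ref{thm:original}\\
Best predetermined & Within a factor $P$ & $(1+\log P)^{1/6}\,T^{-1/3}$ & Corollary~\ref{cor:frontier}\\
Best predetermined & Unknown & $(\log T)^{1/6+o(1)}\,T^{-1/3}$ & Corollary~\ref{cor:frontier}\\
Feedback rule \eqref{eq:feedback} & Unknown & $T^{-1/3}$ & Theorem~\ref{thm:feedback}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\paragraph{Variance reduction and the logarithm.}
SVRG \citep{svrg}, SARAH \citep{sarah} and SPIDER \citep{fang} correct a batch gradient by differences taken with shared samples. STORM does so without large batches. Several of its variants have logarithm-free rates. STORM+ \citep{stormplus} assumes a bounded objective. Ada-STORM \citep{adastorm} either uses the horizon or restarts from the initial point.

The closest positive result is due to \citet{adaptive}. Their anytime method runs three adaptive paths without returning to $x_0$, and selects its output by validation. It needs no problem constants, and its expected gradient norm is $O((1+\Delta+\Ls^2+\sigma^2)^{5/2}T^{-1/3})$. Our feedback rule needs $\Ls$ and $\sigma$. In exchange, it is a single STORM loop, controls the squared norm, and has the optimal leading dependence $(\sigma\Ls\Delta)^{1/3}$ when $\sigma^2\le\Ls\Delta$. To our knowledge, no earlier work proves that a logarithm is necessary for a variance-reduced method in this setting.

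\paragraph{Lower bounds and unknown horizons.}
The $\Omega(T^{-1/3})$ bound of \citet{arjevani} holds for all algorithms, so it cannot detect the logarithm. \citet{drori} prove lower bounds for nonconvex SGD in which noise in fresh coordinates offsets descent along one fixed coordinate. We build on that idea. Our construction must also keep the noise smooth, withstand variance reduction, and store the ascent for later use. For convex objectives, the cost of an unknown horizon has been studied for the last iterate of SGD \citep{jain,kornowski}. The obstruction here applies to every iterate.

\paragraph{Adaptive sample sizes.}
Using about $\sigma^2/\norm{\nabla F}^2$ samples per gradient is the principle behind the norm test \citep{byrd}. \citet{ji} apply it to variance reduction by choosing batch sizes from past estimator norms. Our feedback rule applies it to the memory length $1/a_t$ of STORM.

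\section{Assumptions}
We use the average-smooth setting of \citet{geometries}, with $\Delta,\sigma,\Ls>0$.

\begin{assumption}[Initial gap]\label{ass:gap}
The objective is differentiable and $F(x_0)-F^*\le\Delta$, where $F^*=\inf F$.
\end{assumption}
\begin{assumption}[Stochastic oracle]\label{ass:oracle}
Samples are i.i.d., and for all $x$ we have $\E_\xi g(x,\xi)=\nabla F(x)$ and $\E_\xi\norm{g(x,\xi)-\nabla F(x)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Average smoothness]\label{ass:average}
For all $x,y$, we have $\E_\xi\norm{g(x,\xi)-g(y,\xi)}^2\le\Ls^2\norm{x-y}^2$. In particular, $F$ is $\Ls$-smooth.
\end{assumption}

Our hard instances satisfy more: $g=\nabla f$, each $f(\cdot;\xi)$ is $\Ls$-smooth, and the noise norm never exceeds $\sigma$. The lower bounds cover the following methods.

\begin{definition}[Consistent method]\label{def:consistent}
In iteration $t$, the method draws fresh samples and makes $b_t\ge1$ evaluations, each with one of these samples at one of $x_0,\dots,x_t$. Let evaluation $m$ use the point $x_{i(m)}$ and the sample $\xi^{(m)}$. The method applies \eqref{eq:primal} with a combination of all evaluations so far:
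\begin{equation}
 d_t=\sum_m\omega_{t,m}\,g(x_{i(m)},\xi^{(m)}),\qquad
 \sum_{m:\,i(m)=i}\omega_{t,m}=\begin{cases}1,&i=t,\\0,&i<t.\end{cases}
 \label{eq:consistent}
\end{equation}
The real weights and the evaluation points may depend on the observations in any way. The schedule is \emph{predetermined} if $(\eta_t,b_t)_{t\ge0}$ is a fixed sequence, the same in all dimensions. It may depend on $\Delta,\sigma,\Ls$.
\end{definition}

Condition \eqref{eq:consistent} makes $d_t$ exact when there is no noise. It holds for STORM with any momentum, for minibatch SGD, and for the fresh-sample versions of SVRG, SARAH and SPIDER. Since the weights may be adaptive, it also allows robust aggregates such as the geometric median.

Let $N_t=\sum_{i<t}b_i$ be the cost of producing $x_t$. The worst-case error of the best iterate within $N$ evaluations is
\[
 \Err(N)=\sup\ \E\Bigl[\min_{t:\,N_t\le N}\norm{\nabla F(x_t)}\Bigr].
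\]
The supremum is over all dimensions and all instances satisfying Assumptions~\ref{ass:gap}--\ref{ass:average}.

\section{Lower Bounds without a Known Horizon}

\subsection{The Original Stepsizes}
The usual STORM potential may increase by a multiple of $\eta_t^3$ in each step, and these terms sum to order $\log T$. We show that the objective itself can rise by this much. The algorithm then has to descend a gap of order $\log T$.

\begin{theorem}\label{thm:original}
Fix $\Delta,\sigma,\Ls,G>0$. Run STORM with arbitrary momentum parameters. Let the stepsizes follow \eqref{eq:original}, or any rule that keeps $\eta_t(t+1)^{1/3}$ between two positive constants. There is $c>0$ such that, for every sufficiently large $T$, some instance satisfying Assumptions~\ref{ass:gap}--\ref{ass:average} gives
\[
 \min_{0\le t\le T}\norm{\nabla F(x_t)}\ge c\,\frac{\sqrt{\log T}}{T^{1/3}}
\]
with probability at least $1-1/T$. Its sample losses are $\Ls$-smooth and $G$-Lipschitz.
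\end{theorem}

\paragraph{Remark.}
The instance meets the assumptions of \citet{storm}. Hence the corrected upper bound noted by \citet{geometries} is tight, and no other proof can remove its logarithm. The range of our objective grows with $T$, so there is no conflict with results for bounded objectives.

\paragraph{Core of the analysis.}
One coordinate, which we call the clock, slides down a gentle slope. We divide its axis into cells of constant length. A cell of slope $\varepsilon$ has its own block of coordinates, which starts at the bottom of a well of depth $16\varepsilon$. The noise acts on this block only while the clock is in the cell.

If the method uses $n$ samples in the cell, then \eqref{eq:consistent} forces an error of at least $1/\sqrt n$ in one fixed direction of the block. When $n\ll\varepsilon^{-2}$, this error pushes the iterate out of the well. The objective gains $16\varepsilon$ and loses only about $4\varepsilon$ along the slope. With stepsizes of order $t^{-1/3}$, cell $w$ can have slope of order $1/w$, so the gains form a harmonic series.

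\subsection{Arbitrary Predetermined Schedules}
Smaller steps reduce the climb, but they also slow the descent. The next theorem quantifies this conflict across all horizons.

\begin{theorem}\label{thm:lower}
Every consistent method with a predetermined schedule and $0\le\eta_t\le\bar\eta$ satisfies
\begin{equation}
 \sum_{N\ge1}\frac1{N^3\,\Err(N)^6}\le C,
 \label{eq:sum}
\end{equation}
where $C$ depends only on $\Delta,\sigma,\Ls,\bar\eta$.
\end{theorem}

\paragraph{Remark.}
The rate $\Err(N)=O(N^{-1/3})$ would make \eqref{eq:sum} diverge. The schedule need not be monotone and may contain zero steps or very large batches. Thus a schedule that is optimal at one horizon cannot be within a constant of optimal at all the others, whichever consistent estimator it uses.

\paragraph{Core of the analysis.}
Let $S_j$ be the sum of the stepsizes used within $8^j$ evaluations. At this scale, the instance can collect height of order $h_j=\min\{1,S_j^3/64^j\}$. Spending the total height $H_k=1+\sum_{j\le k}h_j$ at budget $8^k$ gives
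\[
 64^{-k}\Err(8^k)^{-6}=O\bigl(h_k/H_k^2+64^{-k}\bigr).
\]
The right side is summable for every schedule.

\section{Convergence without a Known Horizon}
Both of our algorithms are STORM with one scalar parameter per step:
\begin{equation}
 \eta_t=\frac{\theta_t}{4\Ls},\qquad a_{t+1}=\theta_t^2,\qquad\theta_{-1}=1.
 \label{eq:coupling}
\end{equation}

\subsection{Optimal Predetermined Schedules}
The summability condition in Theorem~\ref{thm:lower} is also sufficient.

\begin{theorem}\label{thm:upper}
Let $r:\{1,2,\dots\}\to(0,\infty]$ be nonincreasing with $0<\sum_nn^{-3}r(n)^{-6}\le1$. Use \eqref{eq:coupling} with
\[
 p_t=\Bigl(\sum_{n>t}n^{-4}r(n)^{-6}\Bigr)^{1/3},\qquad
 \theta_t^{-2}=\min\{p_t^{-2},\ \theta_{t-1}^{-2}+1\}.
\]
Under Assumptions~\ref{ass:gap}--\ref{ass:average}, for every $T\ge1$,
\[
 \frac1T\sum_{t<T}\E\norm{\nabla F(x_t)}^2\le(12\Ls\Delta+90\sigma^2)\,r(T)^2.
\]
\end{theorem}

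\begin{corollary}\label{cor:frontier}
Consider consistent methods with predetermined schedules and $0\le\eta_t\le1/\Ls$.
\begin{enumerate}
\item[(a)] For a positive nonincreasing $r$, some such method has $\Err(N)=O(r(N))$ if and only if $\sum_NN^{-3}r(N)^{-6}<\infty$. In particular, the rate $N^{-1/3}(\log N)^{1/6}(\log\log N)^q$ is attainable exactly when $q>1/6$.
\item[(b)] For integers $1\le n_0\le n_1$ and $P=n_1/n_0$, the best value of $\max_{n_0\le N\le n_1}N^{1/3}\Err(N)$ is $\Theta((1+\log P)^{1/6})$.
\end{enumerate}
STORM attains the upper bounds in both parts.
\end{corollary}

\paragraph{Remark.}
The case $P=1$ recovers the order obtained by \citet{geometries}. Part (b) shows how their guarantee must degrade as the horizon becomes uncertain.

\subsection{A Feedback Rule}
A method climbs the hard instance when it uses too few samples for the slope it is on. STORM can detect this from $\norm{d_t}$. We view $1/a_{t+1}=\theta_t^{-2}$ as a count of remembered samples. The count grows by one in each step and decays when the estimator is large:
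\begin{equation}
 \theta_t^{-2}=1+\theta_{t-1}^{-2}\exp\Bigl(-\frac{\norm{d_t}^2}{64\sigma^2}\Bigr).
 \label{eq:feedback}
\end{equation}

\begin{theorem}\label{thm:feedback}
Under Assumptions~\ref{ass:gap}--\ref{ass:average}, run STORM with \eqref{eq:coupling} and \eqref{eq:feedback}, and put $A=\Ls\Delta+5\sigma^2$. For every $T\ge1$,
\[
 \frac1T\sum_{t<T}\E\norm{\nabla F(x_t)}^2
 \le328\left[\Bigl(\frac{\sigma A}{T}\Bigr)^{2/3}+\frac AT\right],
 \qquad
 \E[F(x_T)-F^*]\le\frac A{\Ls}.
\]
\end{theorem}

\paragraph{Remark.}
The rule uses neither $T$ nor $\Delta$. When $\sigma^2\le\Ls\Delta$, the leading term in gradient norm is $(\sigma\Ls\Delta/T)^{1/3}$, which matches the lower bound of \citet{arjevani}. The method is consistent, has fixed batch sizes, and has bounded steps. The only hypothesis of Theorem~\ref{thm:lower} that it violates is that the stepsizes are predetermined.

\paragraph{Core of the analysis.}
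The rule implies $\theta_t^3\le2(\theta_{t-1}-\theta_t)+\theta_t\norm{d_t}^2/(64\sigma^2)$. The first term telescopes, and the descent inequality absorbs the second. Hence $\E\sum_t\theta_t^3$, the quantity that produced the logarithm, stays bounded.

\section{Conclusion}
The factor $\sqrt{\log T}$ is a property of the original STORM algorithm. A better predetermined schedule lowers its exponent from $1/2$ to $1/6$, and no consistent estimator can lower it further. Feedback from the estimator norm removes it. Our hard instances have dimension polynomial in the horizon. We leave open the case of fixed dimension, and that of randomly drawn batch sizes as in PAGE \citep{page}.

\appendix
\section{The Hard Instance}\label{app:instance}
We first work with $x_0=0$ and stepsizes in $[0,1]$, and rescale at the end of this section. Put $\delta=2^{-16}$.

Fix slopes $\varepsilon_1,\dots,\varepsilon_W\in(0,1]$ and set $\varepsilon_{W+1}=0$. \emph{Cell} $w$ is the interval $[4w-4,4w)$. Let $\phi$ be the continuous function that equals $\varepsilon_w$ on $[4w-4,4w-1]$ and is linear on $[4w-1,4w]$, with $\phi=\varepsilon_1$ to the left of $0$ and $\phi=0$ to the right of $4W$. For the stepsizes of a given run, define the \emph{ideal clock}
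\[
 \bar u_0=0,\qquad\bar u_{t+1}=\bar u_t+\eta_t\phi(\bar u_t).
\]
It is nondecreasing and moves by at most one per step.

Steps that start in the first three quarters of cell $w$ cover a distance of at most $4$, with slope $\varepsilon_w$. Those that start in its last quarter cover at most $2$, with slope at least $\min\{\varepsilon_w,\varepsilon_{w+1}\}$. Hence
\begin{equation}
 \sum_{t:\,\bar u_t\in\text{cell }w}\eta_t\le\frac6{\varepsilon_w}+\frac2{\varepsilon_{w+1}}\quad(w<W),
 \qquad
 \sum_{t:\,\bar u_t<4w-4}\eta_t\le8\sum_{j\le w}\frac1{\varepsilon_j}\quad(w\le W).
 \label{eq:mass}
\end{equation}

In a run of $T$ iterations, call cell $w$ \emph{rushed} if the iterations $t<T$ with $\bar u_t$ in that cell use at most $\delta/\varepsilon_w^2$ evaluations in total. An unvisited cell is rushed. For a set $\cW\subseteq\{1,\dots,W\}$, define the \emph{balance}
\[
 B_w=1+3\sum_{j\le w,\ j\in\cW}\varepsilon_j-\sum_{j\le w,\ j\notin\cW}\varepsilon_j.
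\]

\begin{lemma}\label{lem:instance}
Suppose $B_w\ge0$ for all $w\le W$, and let $N\ge1$ be an integer. There is an instance with $g=\nabla f$ and the following properties, where $C_0$ is an absolute constant.
\begin{enumerate}
\item[(i)] Each $f(\cdot;\xi)$ is $C_0$-smooth, $F(0)-F^*\le9$, and everywhere
\[
 \norm{g-\nabla F}\le3,\qquad
 1\le\norm g\le C_0\Bigl(1+\sum_{w\in\cW}\varepsilon_w^2\Bigr)^{1/2}.
\]
\item[(ii)] Run any consistent method, with possibly adaptive stepsizes in $[0,1]$, for $T$ iterations and at most $N$ evaluations. Outside an event of probability at most $1/(2N)$, the following holds. If every cell in $\cW$ is rushed, then $\norm{\nabla F(x_t)}\ge\phi(\bar u_t)$ for all $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
Let $\psi(r)=1-3r^2+2r^3$ on $[0,1]$, extended by $1$ on the left and by $0$ on the right. Its derivative is Lipschitz and $|\psi'|\le3/2$. The bump $\rho(r)=(1-\psi(r))\psi(r-3)$ is nonnegative, vanishes outside $(0,4)$, and equals $1$ on $[1,3]$.

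Write $x=(u,z,(y^w)_{w\in\cW})$ with $u,z\in\R$ and $y^w\in\R^D$, where $D=N^3$. A sample $\xi=(J,\tau)$ is uniform on $\{1,\dots,D\}\times\{-1,1\}$. Define
\begin{align*}
 F(x)&=-\int_0^u\phi+16\sum_{w\in\cW}\varepsilon_w\bigl[1-\psi(\norm{y^w})\,\psi(u-4w+1)\bigr],\\
 f(x;\xi)&=F(x)+\tau\Bigl[z+\sum_{w\in\cW}\rho(u-4w+4)\sin y^w_J\Bigr].
\end{align*}
The random sign gives $\E f=F$ and $\E\nabla f=\nabla F$. The factor $\psi(u-4w+1)$ fills in well $w$ as the clock leaves cell $w$.

\emph{Regularity.}
The gradient of $\psi(\norm y)$ is $-6(1-\norm y)_+y$, which is $6$-Lipschitz. When $u$ lies in cell $w$, only the block $y^w$ interacts with $u$. Earlier blocks do not affect $f$, and later blocks enter separably. So $\nabla f$ has an absolute Lipschitz constant on each such slab, and also on $\{u<0\}$ and $\{u\ge4W\}$. It is continuous, so it has the same Lipschitz constant everywhere.

At most one bump is active at any point, which gives $\norm{g-\nabla F}\le3$. The $z$-component of $g$ is $\tau$, so $\norm g\ge1$. The upper bound on $\norm g$ follows from
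\begin{equation}
 |\partial_uF|\le25,\qquad\norm{\nabla_{y^w}F}\le24\varepsilon_w.
 \label{eq:force}
\end{equation}

\emph{The initial gap.}
We have $F(0)=0$, and $F\ge0$ when $u<0$. If $u$ lies in cell $w$, then the brackets with index below $w$ equal one and the others are nonnegative. Also $\int_0^u\phi\le4\sum_{j<w}\varepsilon_j+5$. Therefore $F\ge4B_{w-1}-9\ge-9$. For $u\ge4W$, the same bound holds with $B_W$. This proves (i).

\emph{The noise along the run.}
The method uses at most $N$ samples. Their indices $J$ are distinct except with probability at most $N^2/(2D)=1/(2N)$. Assume from now on that they are distinct.

The component of $\nabla F$ along $y^w_j$ vanishes when $y^w_j=0$. Only a sample with $J=j$ puts noise in that component. By \eqref{eq:consistent}, $d_t-\nabla F(x_t)$ is a linear combination of noise vectors. It follows by induction that $y^w_j=0$ at all iterates produced before index $j$ is drawn. Every evaluation is thus made at a point with $y^w_J=0$ for all $w$. Its noise has no $u$-component, and its $y^w$-component is
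\begin{equation}
 \tau\,\rho(u-4w+4)\,\mathbf 1_J,
 \label{eq:noise}
\end{equation}
where $\mathbf 1_J$ is the $J$th coordinate vector.

\emph{Escape from the wells.}
We prove two claims by induction on $t\le T$. First, $u_t=\bar u_t$. Second, $\norm{y^w_t}\ge1$ whenever $u_t$ is in the last quarter of a cell $w\in\cW$.

The second claim implies $\partial_uF(x_t)=-\phi(u_t)$. Together with the first, this gives (ii) at time $t$. Since the noise has no $u$-component, it also gives $u_{t+1}=\bar u_{t+1}$. So it remains to prove the second claim at time $t$, assuming the first up to time $t$ and the second before time $t$.

Let $u_t$ be in the last quarter of $w\in\cW$. Write $\varepsilon=\varepsilon_w$, $y=y^w$ and $r_i=u_i-4w+4$, and let $t_0$ be the first iteration in the cell. By \eqref{eq:noise}, $y_{t_0}=0$. Define
\[
 v=-\sum\tau\,\mathbf 1_J,
\]
where the sum is over the samples used in iterations $t_0,\dots,t-1$. The cell is rushed, so $\norm v\le1/(256\varepsilon)$.

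Consider an evaluation $m$ made before iteration $t$. If $\rho(r_{i(m)})\ne0$, then $i(m)\ge t_0$, so its sample appears in $v$. In all cases, the inner product of $v$ with the noise \eqref{eq:noise} is therefore $-\rho(r_{i(m)})$. This number depends only on the evaluation point. By \eqref{eq:consistent}, the $y$-component of $d_i-\nabla F(x_i)$ has inner product $-\rho(r_i)$ with $v$, whatever the weights are. Thus
\[
 \ip v{y_t}=\sum_{i=t_0}^{t-1}\eta_i\bigl(\rho(r_i)-\ip v{\nabla_yF(x_i)}\bigr).
\]
The steps with $1\le r_i<3$ have $\rho(r_i)=1$ and cover a distance of at least one, so their stepsizes sum to at least $1/\varepsilon$. The steps with $r_i<3$ have stepsizes summing to at most $4/\varepsilon$, and \eqref{eq:force} gives $|\ip v{\nabla_yF(x_i)}|\le1/8$. For $r_i\ge3$, the induction hypothesis gives $\nabla_yF(x_i)=0$. Consequently
\[
 \ip v{y_t}\ge\frac1\varepsilon-\frac18\cdot\frac4\varepsilon=\frac1{2\varepsilon}.
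\]
Cauchy--Schwarz gives $\norm{y_t}\ge128$, which completes the induction.
\end{proof}

\emph{Rescaling.}
For $\ell,\gamma>0$, replace $f$ by $(\gamma^2/\ell)f(\ell x/\gamma;\xi)$. Gradients are multiplied by $\gamma$. The smoothness constant becomes $C_0\ell$, the noise bound becomes $3\gamma$, and the gap is at most $9\gamma^2/\ell$. In the variable $\ell x/\gamma$, a consistent method on the new instance is a consistent method on the old one, with stepsizes $\ell\eta_t$.

If $\eta_t\le\bar\eta$, take $\ell=\min\{\Ls/C_0,1/\bar\eta\}$, and then take $\gamma$ small enough for Assumptions~\ref{ass:gap} and~\ref{ass:oracle}. Neither choice depends on the horizon. It therefore suffices to prove the lower bounds in the normalized setting.

\section{Proof of Theorem~\ref{thm:original}}
\begin{proof}
The stepsizes are bounded, by $k_0w_0^{-1/3}$ in the case of \eqref{eq:original}. The instance below has $\sum_{w\in\cW}\varepsilon_w^2\le2$. We can thus choose $\gamma$ so that the rescaled instance also satisfies $\gamma\le\norm g\le G$. Under either stepsize rule, the normalized steps then obey
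\[
 c_1(t+1)^{-1/3}\le\eta_t\le\min\{1,\ c_2(t+1)^{-1/3}\}
\]
on every sample path, with constants $0<c_1\le1$ and $c_2$ independent of $T$.

\emph{Choice of the slopes.}
Set
\[
 \alpha=\frac{c_1^3\delta^2}{10^4},\qquad
 \varepsilon=\Bigl(\frac{\alpha\log T}{2c_2}\Bigr)^{1/2}T^{-1/3},\qquad
 W_0=\lfloor\alpha/\varepsilon\rfloor,\qquad
 K=\lceil c_2\varepsilon T^{2/3}\rceil+2.
\]
Let $\cW=\{1,\dots,W_0\}$, with $\varepsilon_w=\alpha/w$ on $\cW$. Append $K$ cells of slope $\varepsilon$, so that $W=W_0+K$.

The balance first increases to at least $1+3\alpha\log(\alpha/\varepsilon)=(\alpha-o(1))\log T$. It then decreases by $K\varepsilon\le(\alpha/2)\log T+3\varepsilon$. So it stays nonnegative for large $T$.

\emph{Every cell in $\cW$ is rushed.}
We have $\varepsilon_j\ge\alpha/j$ for all $j\le W_0+1$. If $\bar u_t$ lies in cell $w\le W_0$, then \eqref{eq:mass} gives
\[
 c_1(t+1)^{2/3}\le\sum_{i\le t}\eta_i\le\frac8\alpha\sum_{j\le w+1}j\le\frac{24w^2}\alpha.
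\]
Hence $\eta_t\ge c_1^{3/2}\sqrt\alpha/(5w)$. By \eqref{eq:mass} again, the stepsizes in this cell sum to at most $10w/\alpha$. STORM makes at most two evaluations per iteration, so the number of evaluations in the cell is at most
\[
 \frac{100w^2}{(c_1\alpha)^{3/2}}=\frac{\delta w^2}{\alpha^2}=\frac\delta{\varepsilon_w^2}.
\]

\emph{The clock stays on the slope.}
If the clock reaches the appended cells, it enters at a position below $4W_0+1$. Up to time $T$, it then advances by at most $\varepsilon\sum_{t<T}\eta_t\le\frac32c_2\varepsilon T^{2/3}<4K-2$. Thus $\bar u_t<4W-1$ and $\phi(\bar u_t)\ge\varepsilon$ for all $t\le T$. Lemma~\ref{lem:instance} with $N=2T$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We use normalized stepsizes $\eta_t\in[0,1]$. For $j\ge1$, define
\[
 T_j=\max\{t:N_t\le8^j\},\qquad S_j=\sum_{t<T_j}\eta_t,\qquad
 M_j=\min\{S_j,4^j\},\qquad h_j=\frac{M_j^3}{64^j}.
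\]
Put $M_0=0$, $H_k=1+\sum_{j=1}^kh_j$ and $c=\delta/80$. The sequence $M_j$ is nondecreasing, and $1\le H_k\le k+1$. Fix $k\ge1$ and let
\begin{equation}
 \varepsilon=\frac c4\max\left\{\Bigl(\frac{H_k}{8^k}\Bigr)^{1/3},\ \Bigl(\frac{H_k}{H_k+S_k}\Bigr)^{1/2}\right\}\le\frac c4.
 \label{eq:target}
\end{equation}
We construct an instance that keeps the gradient norm at least $\varepsilon$ through iteration $T_k$.

\emph{Choice of the cells.}
Set $\lambda_j=cM_j/8^j$. Then $\lambda_j\le c2^{-j}$ and $\lambda_j^2M_j=c^2h_j$. Call $j\in\{1,\dots,k\}$ \emph{doubling} if $M_j\ge2M_{j-1}$, and \emph{selected} if in addition $\lambda_j\ge\varepsilon$. For every $j$, the values $M_i$ over doubling indices $i\le j$ sum to at most $2M_j$.

For each selected $j$, in increasing order, place a zone of $K_j=\lfloor\lambda_jM_j/20\rfloor$ cells of slope $\lambda_j$. Then place a final zone of $8^k+1$ cells of slope $\varepsilon$. For $t\le T_k$ we have $\bar u_t\le8^k<4W-1$, so $\phi(\bar u_t)\ge\varepsilon$.

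The schedule is predetermined, so the ideal clock is deterministic. We may therefore define $\cW$ as the set of all rushed cells in a run of $T_k$ iterations. Call the other cells \emph{slow}. It remains to check that the balance is nonnegative.

\emph{The gain in one zone.}
Suppose that zone $j$ is nonempty, and let $w$ be its last cell. Then
\[
 8\sum_{i\le w}\frac1{\varepsilon_i}\le\frac8{20}\cdot2M_j<S_j.
\]
By \eqref{eq:mass} and monotonicity of the clock, all iterations in cells before $w$ have index below $T_j$. They use at most $8^j$ evaluations. The number of slow cells in the zone is therefore at most
\[
 1+8^j\lambda_j^2/\delta=1+\lambda_jM_j/80.
\]
Across the zone, the balance changes by at least
\begin{equation}
 3K_j\lambda_j-4\lambda_j\Bigl(1+\frac{\lambda_jM_j}{80}\Bigr)\ge\frac{c^2h_j}{10}-7\lambda_j.
 \label{eq:gain}
\end{equation}
This lower bound also holds for an empty zone, where it is negative. Within a zone, the balance falls below its starting value by at most $K_j\lambda_j\le c^2$. So it is at least $1-7c-c^2\ge1/2$ everywhere before the final zone.

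\emph{The total gain.}
A nondoubling index has $j\ge2$ and $h_j\le h_{j-1}/8$. Hence the doubling indices carry at least $7/8$ of the sum $H_k-1$. A doubling index that is not selected has $c^2h_j\le\varepsilon^2M_j$, and these terms sum to at most $2\varepsilon^2M_k$. By \eqref{eq:gain}, the balance at the start of the final zone is at least
\begin{equation}
 \frac12+\frac{c^2H_k}{12}-\frac{\varepsilon^2M_k}5
 \ge\frac12+\frac{c^2H_k}{12}-\frac{c^2H_k}{80}.
 \label{eq:balance}
\end{equation}
Here $\varepsilon^2M_k\le c^2H_k/16$ in both cases of \eqref{eq:target}, because $M_k\le4^k$, $M_k\le S_k$ and $H_k\ge1$.

\emph{The loss in the final zone.}
The evaluation budget allows at most $8^k\varepsilon^2/\delta$ slow cells in this zone. Slow cells must also be visited, and the clock visits at most $2+\varepsilon S_k/4$ cells of the zone. The balance therefore decreases by at most
\[
 \min\Bigl\{\frac{8^k\varepsilon^3}\delta,\ 2\varepsilon+\frac{\varepsilon^2S_k}4\Bigr\}
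 \le2\varepsilon+\frac{c^2H_k}{64}.
\]
For the inequality, use the first entry when the first term attains the maximum in \eqref{eq:target}, and the second entry otherwise. This loss is smaller than \eqref{eq:balance}, so the balance stays nonnegative. Lemma~\ref{lem:instance} with $N=8^k$, followed by rescaling, gives $\Err(8^k)\ge\gamma\varepsilon/2$.

\emph{Summation over horizons.}
By \eqref{eq:target}, for a constant $C_1$ depending only on $\gamma$,
\[
 \frac1{64^k\Err(8^k)^6}
 \le C_1\min\left\{\frac1{H_k^2},\ \frac{(H_k+S_k)^3}{64^kH_k^3}\right\}
 \le4C_1\Bigl(\frac{h_k}{H_k^2}+\frac1{64^k}\Bigr).
\]
For the last step, use the first entry when $S_k\ge4^k$, since then $h_k=1$. Otherwise use the second entry and $(H_k+S_k)^3\le4(H_k^3+S_k^3)$. The right side is summable, because
\[
 \sum_{k\ge1}\frac{h_k}{H_k^2}\le\sum_{k\ge1}\Bigl(\frac1{H_{k-1}}-\frac1{H_k}\Bigr)\le1.
\]
Finally, $\Err$ is nonincreasing. The terms of \eqref{eq:sum} with $8^{k-1}\le N<8^k$ thus sum to at most $8^3\cdot64^{-k}\Err(8^k)^{-6}$. This proves \eqref{eq:sum}.
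\end{proof}

\section{A Shared Potential Bound}
Write $e_t=d_t-\nabla F(x_t)$, and let $\E_t$ denote expectation conditional on $\xi_0,\dots,\xi_t$. The first potential below is of the form introduced by \citet{storm}.

\begin{lemma}\label{lem:potential}
Under Assumptions~\ref{ass:gap}--\ref{ass:average}, run STORM with \eqref{eq:coupling}. Suppose that $\theta_t\in(0,1]$ is a function of $\xi_0,\dots,\xi_t$ and that $\theta_t^{-2}\le\theta_{t-1}^{-2}+1$. With all sums over $0\le t<T$,
\begin{gather}
 8\Ls\,\E[F(x_T)-F^*]+\E\sum\theta_t\Bigl(\norm{\nabla F(x_t)}^2+\tfrac14\norm{d_t}^2\Bigr)
 \le8\Ls\Delta+4\sigma^2+8\sigma^2\,\E\sum\theta_t^3,\label{eq:pot1}\\
 \E\sum\norm{e_t}^2\le2\sigma^2+4\sigma^2\,\E\sum\theta_t^2+\tfrac14\E\sum\norm{d_t}^2.\label{eq:pot2}
\end{gather}
\end{lemma}

\begin{proof}
We use the two standard one-step bounds \citep[Appendix A]{geometries} in conditional form. Smoothness, $\Ls\eta_t\le1/4$, and the identity $2\ip{\nabla F(x_t)}{d_t}=\norm{\nabla F(x_t)}^2+\norm{d_t}^2-\norm{e_t}^2$ give
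\begin{equation}
 8\Ls\bigl(F(x_{t+1})-F(x_t)\bigr)\le\theta_t\Bigl(\norm{e_t}^2-\norm{\nabla F(x_t)}^2-\tfrac34\norm{d_t}^2\Bigr).
 \label{eq:descent}
\end{equation}
With $\zeta(x)=g(x,\xi_{t+1})-\nabla F(x)$ and $a=\theta_t^2$, the error satisfies
\[
 e_{t+1}=(1-a)e_t+a\zeta(x_{t+1})+(1-a)\bigl(\zeta(x_{t+1})-\zeta(x_t)\bigr).
\]
The last two terms have conditional mean zero. Their conditional second moments are at most $a^2\sigma^2$ and $\Ls^2\eta_t^2\norm{d_t}^2$. Hence
\begin{equation}
 \E_t\norm{e_{t+1}}^2\le(1-\theta_t^2)^2\norm{e_t}^2+2\theta_t^4\sigma^2+\tfrac18\theta_t^2\norm{d_t}^2.
 \label{eq:tracking}
\end{equation}
By induction, $x_t$ and $d_t$ have finite second moments. Since $1\le\theta_t^{-2}\le t+2$, all expectations below are finite.

\emph{The first bound.}
Let $\Psi_t=8\Ls(F(x_t)-F^*)+4\norm{e_t}^2/\theta_{t-1}$. Add $4/\theta_t$ times \eqref{eq:tracking} to \eqref{eq:descent}. In $\E_t\Psi_{t+1}-\Psi_t$, the coefficient of $\norm{e_t}^2$ is at most $-3\theta_t+4(\theta_t^{-1}-\theta_{t-1}^{-1})$. This is nonpositive, because $\theta_t^{-2}\le2\theta_{t-1}^{-2}$ gives
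\[
 \theta_t^{-1}-\theta_{t-1}^{-1}\le\frac1{\theta_t^{-1}+\theta_{t-1}^{-1}}\le\frac{\theta_t}{1+2^{-1/2}}\le\frac34\theta_t.
\]
Therefore
\[
 \E_t\Psi_{t+1}\le\Psi_t-\theta_t\Bigl(\norm{\nabla F(x_t)}^2+\tfrac14\norm{d_t}^2\Bigr)+8\sigma^2\theta_t^3.
\]
Summing and using $\E\Psi_0\le8\Ls\Delta+4\sigma^2$ proves \eqref{eq:pot1}.

\emph{The second bound.}
Put $n_t=\theta_{t-1}^{-2}$, so that $n_0=1$ and $1\le n_{t+1}\le n_t+1$. The function $(n-1)^2/n$ increases on $[1,\infty)$, and thus
\[
 n_{t+1}(1-\theta_t^2)^2=\frac{(n_{t+1}-1)^2}{n_{t+1}}\le\frac{n_t^2}{n_t+1}\le n_t-\frac12.
\]
Multiplying \eqref{eq:tracking} by $n_{t+1}$ gives
\[
 \E_t\bigl[n_{t+1}\norm{e_{t+1}}^2\bigr]\le\bigl(n_t-\tfrac12\bigr)\norm{e_t}^2+2\sigma^2\theta_t^2+\tfrac18\norm{d_t}^2.
\]
Summing proves \eqref{eq:pot2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:frontier}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
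The sequence $p_t$ is positive and nonincreasing, and
\[
 \sum_{t\ge0}p_t^3=\sum_{n\ge1}n^{-3}r(n)^{-6}\le1.
\]
In particular $p_t\le\theta_t\le1$, so Lemma~\ref{lem:potential} applies. With $p_{-1}=1$, unrolling the recursion gives
\[
 \theta_t^{-2}=\min_{-1\le i\le t}(p_i^{-2}+t-i)\ge\min\{p_{\lfloor t/2\rfloor}^{-2},\ 1+t/2\}.
\]
Hence $\sum_t\theta_t^3\le2+\sum_{t\ge0}(1+t/2)^{-3/2}\le7$. By \eqref{eq:pot1},
\[
 \sum_{t<T}\theta_t\,\E\norm{\nabla F(x_t)}^2\le8\Ls\Delta+60\sigma^2.
\]
For $t<T$, monotonicity of $r$ gives $\theta_t^3\ge p_{T-1}^3\ge r(T)^{-6}/(3T^3)$. The claim follows from $3^{1/3}\le3/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
If $r$ satisfies the hypothesis of Theorem~\ref{thm:upper}, so does $T\mapsto\sqrt2\,r(2T)$. STORM produces its first $\lceil N/2\rceil$ iterates within $N$ evaluations. The schedule for this second function therefore gives $\Err(N)\le C_2r(N)$, where $C_2$ depends only on $\Delta,\sigma,\Ls$. Scaling $r$ by a constant proves sufficiency in (a). Necessity is Theorem~\ref{thm:lower}.

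For the upper bound in (b), take $r(n)=\infty$ for $n<n_0$, and $r(n)=(2+\log P)^{1/6}\min\{n,n_1\}^{-1/3}$ otherwise. This is admissible because
\[
 \sum_{n=n_0}^{n_1}\frac1n+n_1^2\sum_{n>n_1}\frac1{n^3}\le2+\log P.
\]
Conversely, suppose that $\Err(N)\le\Lambda N^{-1/3}$ on $[n_0,n_1]$. Then $\Err(N)\le\Lambda n_1^{-1/3}$ for all $N\ge n_1$. The sum in \eqref{eq:sum} is thus at least $\Lambda^{-6}(\log P+1/2)$, which gives the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:feedback}}
\begin{proof}
Rule \eqref{eq:feedback} gives $0<\theta_t<1$ and $\theta_t^{-2}\le\theta_{t-1}^{-2}+1$, so Lemma~\ref{lem:potential} applies. Put $X_t=\norm{d_t}^2/(64\sigma^2)$ and $K=A/\sigma^2$. All sums are over $0\le t<T$. The rule can be rewritten as
\begin{equation}
 X_t=\log\frac{\theta_t^2}{\theta_{t-1}^2}-\log(1-\theta_t^2).
 \label{eq:identity}
\end{equation}

\emph{The cubes are summable.}
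Since $-\log(1-\theta_t^2)\ge\theta_t^2$, identity \eqref{eq:identity} gives
\[
 \theta_{t-1}\ge\theta_t\exp\Bigl(\frac{\theta_t^2-X_t}2\Bigr)\ge\theta_t+\frac{\theta_t^3-\theta_tX_t}2.
\]
Summation yields $\E\sum\theta_t^3\le2+Z$, where $Z=\E\sum\theta_tX_t$. Substituting this into \eqref{eq:pot1} gives
\[
 8\Ls\,\E[F(x_T)-F^*]+16\sigma^2Z\le8\Ls\Delta+20\sigma^2+8\sigma^2Z.
\]
This proves the bound on $\E[F(x_T)-F^*]$. It also gives $Z\le K-5/2$, and hence $\E\sum\theta_t^3\le K$. By H\"older's inequality,
\[
 Q:=\E\sum\theta_t^2\le T^{1/3}K^{2/3}.
\]

\emph{The estimator norms.}
We claim that
\[
 X_t\le\log\frac{\theta_t^2}{\theta_{t-1}^2}+2\theta_t^2+2\theta_tX_t.
\]
If $\theta_t^2\le1/2$, this follows from \eqref{eq:identity} and $-\log(1-\theta_t^2)\le2\theta_t^2$. If $\theta_t^2>1/2$, then $2\theta_tX_t\ge X_t$, and the other two terms sum to at least $1-\log2>0$.

The logarithms telescope to $\log\theta_{T-1}^2\le0$. Therefore
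\[
 \E\sum\norm{d_t}^2=64\sigma^2\,\E\sum X_t\le128\sigma^2(Q+K).
\]

\emph{The true gradients.}
Use $\norm{\nabla F(x_t)}^2\le2\norm{d_t}^2+2\norm{e_t}^2$ together with \eqref{eq:pot2} and $K\ge5$:
\[
 \E\sum\norm{\nabla F(x_t)}^2
 \le\frac52\,\E\sum\norm{d_t}^2+4\sigma^2+8\sigma^2Q
 \le328\sigma^2\bigl(T^{1/3}K^{2/3}+K\bigr).
\]
Dividing by $T$ and substituting $K=A/\sigma^2$ completes the proof.
\end{proof}

\end{document}
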